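# Recursive trust-region V-cycles can converge to a saddle point from an open set on every mesh

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive trust-region methods of Gratton, Sartenaer and Toint converge to first-order critical points. It is shown that this guarantee cannot be improved to second order by discarding a null set of starting points. A scalar Ginzburg–Landau energy with variable coefficients is constructed on an interval, for which their V-cycle converges to a nondegenerate saddle point from an open set. The energy, the open set and the linear rate are independent of the mesh. The method's recursion test is passed with its published constant on two levels, and on any number of levels with a red–black smoother. For the other sweep orders considered, the proof needs a constant proportional to the mesh size. A two-level quadratic example shows that an attracting saddle can have the largest Morse index compatible with an exact coarse solve.

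**Keywords:** nonconvex optimization, multigrid, trust-region methods, saddle points, counterexamples.

**AMS subject classifications.** 90C26, 90C30, 65K05, 65N55

## 1. Introduction

Descent methods for nonconvex problems usually come with a guarantee of first-order criticality only. This is often judged sufficient, because nondegenerate saddle points are expected to attract only exceptional starting points. We examine this expectation for the recursive multiscale trust-region method (RMTR) of Gratton, Sartenaer and Toint [4].

Theorem 4.13 of [4] states that the gradients generated by RMTR converge to zero. Curvature information on the coarsest grid, used for globalization by Borzì and Kunisch [1], does not enforce second-order convergence on finer grids (see [4, Section 4]). The analysis in [3] accordingly establishes a weak second-order property, restricted to a set of test directions. To our knowledge, the size of the set of starting points that lead to a saddle has not been determined.

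Related results suggest that this set should be null. Lee et al. [5] and Song, Shen and Shi [11] prove saddle avoidance for cyclic block coordinate descent with suitable stepsizes, and Chen, Li and Lu [2] treat random coordinates. For Gauss–Seidel on an indefinite quadratic, the underlying instability goes back to Reich [10] and Ostrowski [9]. Muşat and Boumal treat varying stepsizes [8] and a stabilized linesearch [7]. They point out in [7] that a discontinuous, iterate-dependent choice of the iteration map falls outside the usual theory. They also give an example where one gradient step, of an exceptional length, maps an open set exactly onto a saddle.

The practical algorithm of [4] contains one such choice: to secure sufficient decrease, each smoothing sweep begins at the largest gradient component. We show that this choice, combined with the coarse correction, can make a saddle attracting. Stabilization by state-dependent switching is a familiar idea in control [6]. Here it occurs although every sweep visits every coordinate and every elementary step exactly minimizes a second-order model. It also survives the addition of arbitrarily many levels.

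Section 2 specifies the algorithm. Section 3 gives a two-level quadratic example with $n=2n_0$ fine and $n_0$ coarse variables, in which a saddle of index $n-n_0-1$ attracts an open set. No larger index is possible for this cycle on a quadratic. Section 4 contains the main result, Theorem 4.5, which treats one variational problem on all meshes, under the conditions on the recursion test given in the abstract. Corollary 4.6 shows that a coarse-to-fine initialization by linear interpolation can then lead to the saddle from every starting point. Section 5 discusses the limits of these results.

## 2. Recursive trust-region V-cycles

We consider the algorithm of [4, Section 3], with exact Hessians and Galerkin coarse models. The levels are $i=0,\dots,r$, of dimensions $n_i$. The prolongations are $P_i$ and the restrictions are $R_i=P_i^T/\|P_i\|$.

Up to an additive constant, each lower-level model is a positive multiple of a restriction of the finest Taylor model. All steps can therefore be described on the finest level. The *axes* of level $i$ are its prolongated coordinate vectors. The *level-$i$ gradient* $g^{(i)}$ is the vector of derivatives of the model along these axes.

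There are two kinds of *stages*. The coarse correction $C$ minimizes the model along the span of the level-0 axes. The sweep $S_i$ minimizes it successively along the axes of level $i$, beginning with an index $\ell$ that maximizes $|g^{(i)}_\ell|$. Ties may be broken arbitrarily. The order of the remaining axes is not spelled out in [4], so we cover four possibilities:

- (a) $\ell,\ell+1,\dots,n_i,1,\dots,\ell-1$;
- (b) $\ell$, then the other indices in increasing order;
- (c) $\ell$, then $1,\dots,n_i$;
- (d) on nested meshes, $\ell$, then all nodes of the next coarser mesh, then all new nodes (red–black order).

> **Algorithm 2.1: one V-cycle**
>
> **Step 1.** Form the Taylor model at the current iterate and apply $S_r$.
>
> **Step 2.** Form the Taylor model at the new iterate and apply $S_{r-1},\dots,S_1,C,S_1,\dots,S_{r-1}$.
>
> **Step 3.** Form the Taylor model at the new iterate and apply $S_r$.

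We run RMTR with this pattern on every level, including the finest. As we study limits, the gradient tolerances are zero. The initial radii are at least some fixed $\Delta>0$, and the boundary tolerances $\epsilon_i^\Delta$ of [4] are at most $1/2$. RMTR then performs exactly Algorithm 2.1 as long as the following conditions hold.

1. The model has positive curvature along each axis and on the coarsest space.
2. The gradients on levels $i\ge1$ do not vanish, and each pre-smoothing sweep is followed by a successful recursion test
$$\|R_ig^{(i)}\|\ge\kappa_{\rm g}\|g^{(i)}\|. \tag{2.1}$$
3. All steps are accepted, and no trust-region boundary restricts a step or terminates a level.

The value used in [4] is $\kappa_{\rm g}=1/2$. We first record two obstructions. The first is the classical energy argument behind [9, 10].

**Lemma 2.1.** *Let $f(x)=\frac12x^THx$ on $\mathbb R^n$, with $H$ nonsingular and indefinite, and assume condition 1.*

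1. *If the orders of all sweeps are prescribed in advance, the starting points from which Algorithm 2.1 converges to $0$ form a proper subspace.*
2. *If $H$ has at least $n-n_0$ negative eigenvalues, these starting points form a null set, however the indices $\ell$ are chosen.*

*Proof.* For prescribed orders, every stage is linear and does not increase $f$. The points in question thus form a subspace containing no vector with $f<0$.

In the second case, $H$ is negative definite on the $H$-orthogonal complement of the coarsest space. The first coarse correction ends in this complement, so convergence to $0$ requires it to end at $0$. For each of the finitely many preceding orders, this confines the starting point to a proper subspace. □

## 3. A two-level example of maximal index

We show that the second obstruction is sharp. The example also displays the mechanism in a simple form: beginning a sweep in a block *reduces* the motion of that block.

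**Theorem 3.1.** *Let $k\ge1$, $n_0=k+1$ and $n=2n_0$. There are a prolongation $P$ and a quadratic on $\mathbb R^n$, with a nondegenerate saddle of index $n-n_0-1$, such that two-level RMTR converges linearly to this saddle from a nonempty open set. This holds for orders (a)–(c) and every $\kappa_{\rm g}\le1/2$.*

*Proof.* Constants in this proof may depend on $k$.

*The problem.* Order the variables as $x_0,y_0,\dots,x_k,y_k$. Put $(b_0,c_0)=(-\frac23,\frac32)$ and $(b_i,c_i)=(4,\frac12)$ for $i\ge1$. Column $i$ of $P$ has entries $(1,c_i)$ on $(x_i,y_i)$ and vanishes elsewhere. With $\gamma=1/(2k)$, define in $\mathbb R^{k+1}$
$$\pi=(8,1,\dots,1),\qquad v=(14,4-\gamma,\dots,4-\gamma),\qquad \nu_i=e_i-\tfrac18e_0\quad(1\le i\le k).$$
Since $\pi^T\nu_i=0<\pi^Tv$, the vectors $v,\nu_1,\dots,\nu_k$ form a basis. Define the symmetric matrix $G$ by
$$v^TGv=\pi^Tv,\qquad v^TG\nu_i=0,\qquad \nu_i^TG\nu_j=-\delta_{ij}.$$
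Then $Gv=\pi$. For small $\varepsilon>0$, let
$$f=\tfrac12\sum_{i=0}^ks_i^2+\tfrac\varepsilon2\,x^TGx,\qquad s_i=b_iy_i-x_i .$$
Its Hessian is congruent to $I\oplus\varepsilon G$, so it is nonsingular of index $k$. Its diagonal is positive, and the coarse Hessian is $\operatorname{diag}(4,1,\dots,1)+\varepsilon G$.

Write $x=\lambda(v-\sum_i\mu_i\nu_i)$, with $\lambda>0$ and $\mu\in\mathbb R^k$ small, and put $p=\varepsilon Gx$. Then
$$p=\varepsilon\lambda(\pi+O(\|\mu\|)),\qquad p_i-p_0/8=\varepsilon\lambda\mu_i. \tag{3.1}$$
The gradient on pair $i$ is $(p_i-s_i,\,b_is_i)$. A step along $x_i$ makes $s_i=p_i$, and a step along $y_i$ makes $s_i=0$.

*One period.* Suppose that $s=0$, and follow $C,S_1,S_1$. All steps are $O(\varepsilon\lambda)$, so $p$ is constant up to $O(\varepsilon^2\lambda)$. We omit errors of that order in this paragraph. The coarse correction changes $x_0$ by $-p_0/4$ and each other $x_i$ by $-p_i$. It leaves the gradient $(p_0/2,-p_0/3)$ on pair $0$ and $(2p_i,-4p_i)$ on pair $i\ge1$. The first sweep therefore begins at some $y_\ell$ with $\ell\ge1$, or at $x_0$, in which case we set $\ell=0$. After it, the gradient is $(p_0,0)$ on pair $0$, and $(p_i,0)$ or $(0,4p_i)$ on the others. The second sweep thus begins at $x_0$ and ends with $s=0$ exactly.

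Adding the three displacements gives the following multiples of $-p_i$:

| pair | multiple |
|---|---|
| $i=0$ | $\frac14+\frac12+1=\frac74$ |
| $i\ge1$, $i\ne\ell$ | $1+2+1=4$ |
| $i=\ell\ge1$, order (a) or (b) | $1+1+0=2$ |
| $i=\ell\ge1$, order (c) | $1+1+1=3$ |

Hence, for some $\vartheta\in\{1,2\}$,
$$x^+=x-\varepsilon\lambda\Big(v+\sum_{i\ge1}\chi_ie_i\Big)+O(\varepsilon\lambda\|\mu\|+\varepsilon^2\lambda),\qquad \chi_i=\gamma-\vartheta\delta_{i\ell}.$$
The $\nu$-coordinates of $\sum\chi_ie_i$ are $T\chi$, where
$$T=I-\frac{4-\gamma}{112+k(4-\gamma)}\,\mathbf 1\mathbf 1^T$$
is positive definite. Its $v$-coordinate is $\sum\chi_i/\pi^Tv$, of modulus at most $2/112$. For small $\mu$ and $\varepsilon$, we obtain
$$0<\lambda^+\le(1-\varepsilon/2)\lambda,\qquad \mu^+=\mu+\varepsilon T\chi+O(\varepsilon\|\mu\|+\varepsilon^2).$$

*Invariance.* Put $\mu_0=0$ and $m=\max_{0\le i\le k}\mu_i$. By (3.1), the selected index satisfies $\mu_\ell\ge m-O(\varepsilon)$. Since $k\gamma=1/2$,
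$$\mu^T\chi\le\gamma\sum_i\mu_i-m+O(\varepsilon)\le-\gamma\|\mu\|_\infty+O(\varepsilon).$$
The function $L=\mu^TT^{-1}\mu$ therefore satisfies
$$L^+-L\le-2\gamma\varepsilon\|\mu\|_\infty+O(\varepsilon\|\mu\|^2+\varepsilon^2).$$
Choose $L_0>0$ small, and then $\varepsilon$ small. Then $L$ decreases when $L_0/2\le L<L_0$, and otherwise changes by $O(\varepsilon)$. So $L<L_0$ is preserved, and $\lambda\to0$ linearly.

On the open set where $\lambda>0$, $L<L_0/2$ and $\|s\|<\varepsilon^2\lambda$, the initial sweep begins at $x_0$ and leads to $s=0$ and $L<L_0$. Before each coarse correction, the gradient is supported on the $x_i$. The ratio in (2.1) is then $1/\|P\|=2/\sqrt{13}>1/2$. The models are exact, so all iterations are very successful. The trust regions are inactive if $\lambda$ is initially small. □

All iterates remain near $0$, so $f$ can be made bounded below by modifying it outside a ball.

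## 4. Convergence to a saddle point on every mesh

We now consider
$$\mathcal E(u)=\int_0^8\Big[\tfrac12a(t)u'(t)^2+\tfrac12V(t)u(t)^2+\psi(u(t))\Big]dt,\qquad u\in H^1_0(0,8), \tag{4.1}$$
where $\psi\in C^3(\mathbb R)$ and $\psi(0)=\psi'(0)=\psi''(0)=0$. The Ginzburg–Landau case is $\psi(u)=u^4/4$.

Let $X_i\subset H_0^1$ consist of the piecewise linear functions on the uniform mesh of size $h_i=2^{1-i}$. The objective is $\mathcal E$ on $X_r$, the axes are the hat functions, and $P_i$ is linear interpolation. Level 1 has nodes $1,\dots,7$, and level 0 has nodes $2,4,6$. Trust regions are measured in the discrete $L^2$ norm of the finest mesh. This amounts to a uniform scaling of the unknowns, which affects neither the choice of $\ell$ nor (2.1).

For small $\varepsilon>0$, let $a$ take the values
$$\varepsilon^3,\ \varepsilon^3,\ 4,\ \varepsilon^3,\ \varepsilon^{-2},\ \varepsilon^3,\ \varepsilon^3,\ \varepsilon^3$$
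on the eight successive unit intervals, and write $\|u\|_a^2=\int a\,u'^2$. Our *reference form* is
$$Q(u)=\|u\|_a^2+\sum_{j=1}^7v_ju(j)^2,\qquad v=(12,\,-3-\varepsilon^2,\,12,\,\varepsilon,\,0,\,2,\,4).$$
We first analyze the stages for the objective $Q/2$, which we call *reference stages*. The potential $V$ will later approximate the point masses in $Q$.

Write $x_j=u(j)$, and let $d$ be the difference between $u$ and its interpolant in $X_1$. Since $a$ is constant on unit intervals,
$$Q(u)=q(x)+\|d\|_a^2, \tag{4.2}$$
where $x_0=x_8=0$ and
$$
\begin{aligned}
q(x)={}&12x_1^2+(x_2-4x_3)^2+\varepsilon^{-2}(x_4-x_5)^2+2x_6^2+4x_7^2\\
&+\varepsilon x_4^2-\varepsilon^2x_2^2+\varepsilon^3\sum_{j\in\{0,1,3,5,6,7\}}(x_j-x_{j+1})^2 .
\end{aligned}
$$
The form $Q$ is coercive on the hyperplane $u(2)=0$, while $q(0,4,1,0,0,0,0)=-16\varepsilon^2+17\varepsilon^3<0$. Thus $Q$ is nondegenerate of index one on $H_0^1$ and on every $X_r$ with $r\ge1$. On the coarsest space,
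$$q(P_1y)\ge 2y_1^2+(y_1+2y_2)^2+3y_3^2. \tag{4.3}$$

We use the abbreviations
$$w=x_4,\qquad z=x_2,\qquad \zeta=z/w,\qquad s=4x_3-x_2 .$$
Here $w$ measures a slowly decaying stable mode, and $z$ measures the unstable mode. Up to errors $O(\varepsilon^3\|x\|)$, the level-1 gradient $g=\frac12\nabla q(x)$ satisfies
$$
\begin{gathered}
g_1=12x_1,\quad g_2=-s-\varepsilon^2z,\quad g_3=4s,\quad g_6=2x_6,\quad g_7=4x_7,\\
g_5=\varepsilon^{-2}(x_5-x_4),\qquad g_4+g_5=\varepsilon w .
\end{gathered}\tag{4.4}
$$

Call $x$ *relaxed* if, for a fixed constant $M$,
$$w>0,\qquad |\zeta|\le\tfrac13,\qquad |g_4|,|g_5|\le M\varepsilon w,\qquad |g_j|\le M\varepsilon^2w\quad(j\ne4,5).$$
By (4.4), a relaxed vector satisfies $\|x\|=O(w)$ and
$$x_1,\,s,\,x_6,\,x_7=O(\varepsilon^2w),\qquad x_5-x_4=O(\varepsilon^3w).$$

Until the end of Lemma 4.3, $\varepsilon$ is sufficiently small and implied constants depend at most on $M$. To leave room for perturbations, we allow a reference sweep on level 1 to begin at any $\ell$ with
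$$|g_\ell|\ge\|g\|_\infty-\varepsilon^3w. \tag{4.5}$$
On finer levels we allow any $\ell$ whatsoever.

We start by showing that the coarse correction creates a near tie between two gradient components, which is resolved by the sign of $z$.

**Lemma 4.1.** *Let $x$ be relaxed. The reference stages have the following properties.*

1. *A sweep $S_1$ changes $x$ by $O(\varepsilon^2w)$ and ends with*
$$x_1,\,s,\,x_6,\,x_7=O(\varepsilon^3w). \tag{4.6}$$
2. *If $C$ and then $S_1$ are applied, the sweep begins at $\ell\in\{3,5\}$, and*
$$w^+=\Big(1-\frac\varepsilon6+O(\varepsilon^2)\Big)w,\qquad
\zeta^+=\zeta+O(\varepsilon^2)+\frac\varepsilon6\begin{cases}\zeta+\frac12,&\ell=3,\\ \zeta-1,&\ell=5.\end{cases} \tag{4.7}$$
*If (4.6) holds before $C$, then $\ell=3$ when $\zeta\le-\frac18$, and $\ell=5$ when $\zeta\ge\frac18$.*
3. *At the end of either operation, $|g_j|\le\frac32\varepsilon^2w$ for $j\ne4,5$. One of $g_4,g_5$ is $O(\varepsilon^3w)$, and the other is $\varepsilon w+O(\varepsilon^3w)$.*

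*Proof.* Divide the nodes into the blocks $\{1\},\{2,3\},\{4,5\},\{6\},\{7\}$. A step at $j$ has length $O(|g_j|)$, and $O(\varepsilon^2|g_j|)$ if $j\in\{4,5\}$. It changes the gradient by $O(|g_j|)$ within its block and by $O(\varepsilon^3|g_j|)$ elsewhere. A sweep has at most eight steps. In both operations below, the last node visited in each block therefore ends with gradient $O(\varepsilon^3w)$.

[1.] The bound on the displacement follows from these remarks. Since $g_4+g_5=\varepsilon w+O(\varepsilon^3w)$, the sweep begins at $4$ or $5$. In each of the orders (a)–(d), node 3 is then visited after node 2. Now (4.4) gives (4.6).

[2.] Let $P_1y$ be the correction, and let primes denote values after it. By (4.3), $y=O(\varepsilon w)$. With (4.4), the three equations $P_1^Tg'=0$ give
$$
\begin{aligned}
6x_1'+s'&=\varepsilon^2z+O(\varepsilon^3w),\\
g_3'-g_5'&=-2\varepsilon w+O(\varepsilon^2w),\\
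g_5'&=-4x_6'-4x_7'+O(\varepsilon^3w).
\end{aligned}\tag{4.8}
$$
In particular $g_5'=O(\varepsilon w)$, so $x_5'-x_4'=O(\varepsilon^3w)$. The linear forms
$$I_1=x_6-2x_7,\qquad I_2=s-2x_1-2x_6+4(x_5-x_4)$$
vanish on the range of $P_1$, so $C$ preserves them. The identity
$$4s-4x_6-4x_7=(6x_1+s)+2I_1+3I_2-12(x_5-x_4)$$
then yields
$$g_3'+g_5'=\varepsilon^2z+2I_1+3I_2+O(\varepsilon^3w). \tag{4.9}$$
For relaxed $x$ we have $I_1,I_2=O(\varepsilon^2w)$. Solving (4.8) and (4.9) gives
$$
\begin{aligned}
g'&=\varepsilon w\,(\tfrac12,\tfrac14,-1,0,1,-\tfrac13,-\tfrac13)+O(\varepsilon^2w),\\
y&=\tfrac1{12}\varepsilon w\,(1,-2,-2)+O(\varepsilon^2w).
\end{aligned}
$$
Hence $\ell\in\{3,5\}$. The sweep changes $x_4$ by only $O(\varepsilon^3w)$, which gives the formula for $w^+$.

If $\ell=3$, the first step in the block $\{2,3\}$ sets $x_3$ to $x_2'/4+O(\varepsilon^3w)$. If $\ell=5$, the first step in this block sets $x_2$ to $4x_3'+O(\varepsilon^2w)$. Later steps in the block are $O(\varepsilon^2w)$ in both cases. Up to $O(\varepsilon^2w)$, the total change in $z$ is thus $y_1=\varepsilon w/12$ if $\ell=3$, and $2(y_1+y_2)=-\varepsilon w/6$ if $\ell=5$. This proves (4.7).

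Under (4.6), we have $I_1,I_2=O(\varepsilon^3w)$, and (4.9) becomes
$$|g_5'|-|g_3'|=\varepsilon^2z+O(\varepsilon^3w).$$
Together with (4.5), this determines $\ell$ as stated.

[3.] Combine the opening observation with $4g_2+g_3=-4\varepsilon^2z+O(\varepsilon^3w)$, the last relation in (4.4), and $|\zeta|\le\frac13+O(\varepsilon)$. □

We next show that the finer levels, however many there are, cannot destroy this feedback. Let $\mathcal T\subset H_0^1$ be the open cone defined by
$$
\begin{gathered}
|z|<w/4,\qquad \|d\|_a<200\,\varepsilon^2w,\\
|g_4|,|g_5|<2\varepsilon w,\qquad |g_j|<2\varepsilon^2w\quad(j\ne4,5).
\end{gathered}\tag{4.10}
$$
It contains the function $e\in X_1$ with nodal values $(0,0,0,1,1,0,0)$.

A *passage* in $X_m$ is a sequence of sweeps on levels $2,\dots,m$ that uses each level at most twice and ends with $S_m,\dots,S_2$. It is empty if $m=1$. A *period* is a passage followed by $S_1,C,S_1$. Repeated V-cycles form a succession of periods. The next proof uses the hierarchical basis [12].

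**Lemma 4.2.** *Let a reference passage start at $u\in\mathcal T\cap X_m$. Throughout the passage, $x_4$ and $x_5$ change by $O(\varepsilon^3w)$, and the other $x_j$ change by $O(\varepsilon^2w)$. At its end, $\|d\|_a\le195\,\varepsilon^2w$. Here $w$ is the initial value, and the implied constants are absolute.*

*Proof.* Let $\phi$ be a hat function of level $i\ge2$. If its centre is not an integer, then $Q(\phi)=\|\phi\|_a^2$. If its centre is $j$, let $a_\pm$ be the adjacent values of $a$. Then $\|\phi\|_a^2=(a_-+a_+)/h_i$ and $v_j>-(a_-+a_+)$. Since $h_i\le\frac12$, in all cases
$$Q(\phi)\ge\tfrac12\|\phi\|_a^2. \tag{4.11}$$

Stop the passage at any moment. Let $\delta$ be the change in $x$ and $d^+$ the current value of $d$. Let $D=\sum\alpha^2Q(\phi)$ be the decrease in $Q$, the sum being over the steps $\alpha\phi$ taken so far. Put $\omega_4=\omega_5=\varepsilon^{-2}$ and $\omega_j=1$ otherwise.

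Only hats centred at $j$ change $x_j$, and each is used at most four times. For $2\le j\le5$, they satisfy $Q(\phi)\ge\omega_j/(2h_i)$. The Cauchy–Schwarz inequality and $\sum_{i\ge2}h_i=1$ give $\sum_{j=2}^5\omega_j\delta_j^2\le8D$. Also $q(\delta)\ge2(\delta_1^2+\delta_6^2+\delta_7^2)-\varepsilon^2\delta_2^2$. For $\varepsilon^2\le1/32$, it follows that
$$\tfrac12D+q(\delta)\ge\tfrac1{32}\sum_j\omega_j\delta_j^2 .$$
By (4.2),
$$\|d^+\|_a^2+D+q(\delta)=\|d\|_a^2-2g^T\delta.$$
By (4.10), $\sum_jg_j^2/\omega_j\le28\varepsilon^4w^2$. Young's inequality now gives
$$\|d^+\|_a^2+\tfrac12D+\tfrac1{64}\sum_j\omega_j\delta_j^2\le(200^2+1792)\,\varepsilon^4w^2. \tag{4.12}$$
This proves the bounds on $\delta$.

Write $d=\sum_{i\ge2}d_i$, where $d_i=\sum_b\sigma_b\phi_b$, the sum is over the new nodes $b$ of level $i$, and
$$\sigma_b=u(b)-\tfrac12\big(u(b-h_i)+u(b+h_i)\big).$$
All the hats appearing in this decomposition are orthogonal for $\|\cdot\|_a$.

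Consider the last sweep on level $i$. The last step at $b$ makes $\sigma_b=0$. Afterwards $\sigma_b$ changes only through at most four steps $\alpha\phi$ at its two neighbours, each contributing $-\alpha/2$. Hence $\sigma_b^2\le\sum\alpha^2$, summed over those steps. For each such $\phi$, the two adjacent new hats have squared norms summing to $2\|\phi\|_a^2\le4Q(\phi)$. So $\|d_i\|_a^2$ is at most four times the decrease achieved by this sweep.

Later sweeps of the passage add elements of $X_{i-1}$, which leave $d_i$ unchanged. At the end we thus have $\|d^+\|_a^2\le4D$, and (4.12) gives
$$\|d^+\|_a^2\le\tfrac89(200^2+1792)\,\varepsilon^4w^2<195^2\varepsilon^4w^2. \qquad\square$$

**Lemma 4.3.** *For small $\varepsilon$, there is $\tau>0$, independent of $m$, with the following property. If a reference period maps $u\in\mathcal T\cap X_m$ to $\tilde u$, then every $u^+$ with $\|u^+-\tilde u\|_a\le\tau w$ lies in $\mathcal T$ and satisfies*
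$$w/2\le w^+\le(1-\varepsilon/7)w. \tag{4.13}$$

*Proof.* By Lemma 4.2, the passage ends at a relaxed vector, with an absolute constant $M$. By items 1 and 3 of Lemma 4.1, the next sweep ends at a relaxed vector satisfying (4.6). So far $\zeta$ has changed by $O(\varepsilon^2)$, and $w$ by $O(\varepsilon^2w)$.

Now apply item 2. If $|\zeta|\le\frac18$, then $|\zeta^+|\le\frac18+O(\varepsilon)$. Otherwise $|\zeta|$ decreases by at least $\varepsilon/24-O(\varepsilon^2)$. In both cases $|\zeta^+|\le\frac14-\varepsilon/25$.

The stages on levels 0 and 1 leave $d$ unchanged. Item 3, Lemma 4.2 and (4.7) therefore show that $\tilde u$ satisfies (4.10) and (4.13), each inequality with a margin $c(\varepsilon)w>0$. All quantities involved are Lipschitz functions on $H^1_0$, which gives $\tau$. □

We now fix $\varepsilon$ and return to (4.1). From here on, $K$ denotes positive constants that may depend on $\varepsilon$ but not on the number of levels, and $K_\psi$ may also depend on $\psi$. Call $V$ *$\beta$-admissible* if
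$$\|V\|_{L^1}\le1+\sum_j|v_j|,\qquad \Big|\int Vu^2-\sum_jv_ju(j)^2\Big|\le\beta\|u\|_a^2\quad\text{for all }u\in H_0^1 .$$
Replacing each point mass by a sufficiently narrow smooth bump of the same sign and mass gives such a $V$, because $H^1\subset C^{1/2}$. All potentials in some $L^1$ neighbourhood of it are admissible too.

**Lemma 4.4.** *There is $\Gamma\ge1$ with the following property. For each $\eta\in(0,1]$ there are $\beta>0$ and, given $\psi$, a number $\varrho>0$ such that the following holds for $\beta$-admissible $V$ and $N\le\varrho$.*

*Start at $u$ with $\|u\|_a\le N$ and perform a sequence of stages using each level at most twice. Let each stage use the Taylor model of $\mathcal E$ at some point of norm at most $4\Gamma N$. Then condition 1 of Section 2 holds. Each output has norm at most $2\Gamma N$ and lies within $\eta N$ of the corresponding output of the reference stages, started at $u$ with the same orders.*

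*Moreover, each step of a stage on level $i$, and its total displacement $\xi$, have supremum norm at most $K2^{-i/2}N$. The stage decreases the model by at least $2^i\|\xi\|_\infty^2/K$.*

*Proof.* Consider one stage whose input $u$ and expansion point $\hat u$ have norms at most a small number $N'$. The derivative of the model in the direction $\phi$ is
$$\int au'\phi'+\int u\phi\,d\mathfrak m+\int b\,\phi,$$
where $d\mathfrak m=(V+\psi''(\hat u))\,dt$ and $b=\psi'(\hat u)-\psi''(\hat u)\hat u$. The reference stage has the same form, with $\mathfrak m$ the sum of the point masses and $b=0$. In both cases $\mathfrak m$ has total variation at most $K$, and $\|b\|_{L^1}\le K_\psi N'^2\le N'$.

The model Hessian differs from $Q$ by at most $\beta+K_\psi N'$ in operator norm. By (4.3), (4.11) and the positive diagonal of $q$, it is uniformly positive on $X_0$. Its curvature along a level-$i$ hat is at least $2^i/K$. This proves condition 1 and the bound on the model decrease.

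Let $\Pi_\phi$ be the projection onto the $\|\cdot\|_a$-orthogonal complement of $\phi$. A step along $\phi$ satisfies
$$u^+=\Pi_\phi u-\frac{\int u^+\phi\,d\mathfrak m+\int b\,\phi}{\|\phi\|_a^2}\,\phi .$$
The hats used in one sweep sum to at most $2$ at each point, and $\|u\|_\infty\le K\|u\|_a$. Let $U$ be the largest norm met during the sweep. The norms of the last terms then sum to at most $K2^{-i/2}(U+N')$. Projections do not increase norms, so
$$U\le N'+K2^{-i/2}(U+N').$$
Hence $U\le KN'$ for large $i$. The same bound holds on the finitely many remaining levels, where there are boundedly many steps. Since $\|\phi\|_a\ge2^{i/2}/K$, the bounds on the steps follow.

It also follows that both the actual and the reference sweep end within $K2^{-i/2}N'$ of the same product of projections applied to $u$. In particular, a reference sweep has operator norm at most $1+K2^{-i/2}$. All products of reference stages that use each level at most twice thus have norm at most some $\Gamma$.

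Let $\theta_iN'$ bound the difference between an actual and a reference stage on level $i$ with the same input and order. We have shown that $\theta_i\le K2^{-i/2}$. On any fixed level there are finitely many orders, and the stage depends smoothly on the finite-dimensional model. So $\theta_i\to0$ as $\beta,N'\to0$. We can therefore arrange that $2\sum_i\theta_i\le\eta/(4\Gamma^2)$. Taking $N'=4\Gamma N$, induction over the stages bounds the accumulated error by $2\Gamma N'\sum_i\theta_i\le\eta N$, and the outputs by $(\Gamma+\eta)N\le2\Gamma N$. □

We can now prove the main result.

**Theorem 4.5.** *There are $\varepsilon,\beta>0$ such that the following holds for the energy (4.1), for every $\beta$-admissible $V$ and every $\psi$ as above.*

1. *The function $0$ is a nondegenerate saddle point of index one of $\mathcal E$, on $H_0^1$ and on every $X_r$ with $r\ge1$.*
2. *There are an open set $\mathcal U\subset H^1_0$, meeting $X_1$ arbitrarily close to $0$, and a constant $K$ such that, for every $r\ge1$, every $u_0\in\mathcal U\cap X_r$ and each order (a)–(d), the result of $k$ V-cycles satisfies*
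$$\|u_k\|_a\le K(1-\varepsilon/7)^k\|u_0\|_a .$$
3. *There is $\kappa>0$, independent of $r$, such that RMTR, with the settings of Section 2, performs exactly these V-cycles, provided that $\kappa_{\rm g}\le1/2$ and one of the following holds: $r=1$; order (d) is used; or $\kappa_{\rm g}\le\kappa2^{-r}$. All its iterations are then very successful, and it never meets negative curvature.*

*Proof.* [1.] The Hessian at $0$ differs from $Q$ by at most $\beta$ in operator norm. For small $\beta$ it remains coercive on $\{u(2)=0\}$ and negative on a vector of $X_1$.

[2.] Choose $K_0$ such that $\|u\|_a\le K_0w$ on $\mathcal T$, and set
$$\mathcal U=\{u\in\mathcal T:\ K_0w<\varrho\}.$$
This set contains all small positive multiples of $e$.

Consider a period starting in $\mathcal U$, and apply Lemma 4.4 with $N=K_0w$, giving the reference stages the orders actually selected. The actual and reference level-1 gradients differ by at most $K(\eta+\beta+K_\psi\varrho)w$. For small $\eta,\beta,\varrho$, this is at most $\varepsilon^3w/4$, so the reference sweeps satisfy (4.5). If also $\eta K_0\le\tau$, Lemma 4.3 shows that the actual period ends in $\mathcal U$ and satisfies (4.13).

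Each expansion point is $u_0$ or an output of the current or the preceding period. By (4.13) its norm is at most $4\Gamma N$, as Lemma 4.4 requires. The argument therefore applies inductively to all periods. Since all outputs of a period have norm at most $2\Gamma K_0w$, item 2 follows.

[3.] We verify the three conditions of Section 2. Condition 1 is part of Lemma 4.4.

*Nonzero gradients.* After each reference stage, the derivative along $e$ is $g_4+g_5=\varepsilon w(1+O(\varepsilon))$. The actual derivative is therefore at least $\varepsilon w/2$. The level-$i$ nodal vector of $e$ has Euclidean norm at most $K2^{i/2}$. On the other hand, the derivative of the model has dual norm at most $Kw$, and $\|\sum_jc_j\phi_j\|_a\le K2^{i/2}\|c\|$ on level $i$. Thus
$$2^{-i/2}w/K\le\|g^{(i)}\|\le K2^{i/2}w\qquad(i\ge1). \tag{4.14}$$

*The test on level 1.* By item 3 of Lemma 4.1, the gradient before $C$ is $\varepsilon w$ times the fourth or fifth unit vector, up to $O(\varepsilon^2w)$. The images of these unit vectors under $P_1^T$ have norms $1$ and $1/\sqrt2$. Since $\|P_1\|^2=\frac32+\frac{\sqrt2}4$, the ratio in (2.1) is at least $0.51-O(\varepsilon)$, which exceeds $1/2$ for small $\varepsilon$.

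*The test on levels $i\ge2$.* We have $\|P_i\|\le\sqrt2$ and $P_i^Tg^{(i)}=g^{(i-1)}$. By (4.14), the ratio in (2.1) is at least $2^{-i}/K$ for any order. This gives $\kappa$.

With order (d), the new nodes are visited last and are mutually uncoupled, so the model gradient vanishes at all of them. Then $\|P_i^Tg^{(i)}\|=\|g^{(i)}\|$, and the ratio is at least $1/\sqrt2$. On level $r$ the test uses the true gradient. Each of its components differs from that of the model by at most $K_\psi h_rw^2$, so the difference has norm at most $K_\psi2^{-r/2}w^2$. By (4.14), the ratio remains above $1/2$ for small $\varrho$, uniformly in $r$.

*Acceptance.* Let $\xi$ be the displacement of one finest-level iteration. It is a sum of stage displacements, at most two per level. By Lemma 4.4 and the Cauchy–Schwarz inequality, the Taylor model decreases by at least $\|\xi\|_\infty^2/K$. The Taylor remainder is at most $K_\psi\|\xi\|_\infty^3$. The ratio of achieved decrease to Taylor decrease is thus at least $1-K_\psi\varrho$. On lower levels it equals one. For a recursive iteration, RMTR's ratio is this ratio multiplied by $\|P_i\|\ge1$. All iterations are therefore very successful for small $\varrho$.

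*Trust regions.* By Lemma 4.4, the discrete $L^2$ lengths of all stage displacements in a V-cycle sum to at most $K\varrho$. The same bound holds for each single step. Choose $K\varrho<\Delta/8$. After very successful iterations, a radius is reduced only to account for the distance already travelled within the calling trust region [4, (2.17)]. All radii thus remain at least $7\Delta/8$. No step is restricted, and no level terminates at its boundary. □

Three comments are in order.

1. If $V$ is smooth, we may take $\psi$ convex, with bounded second derivative and with $\psi(u)\ge\|V\|_\infty u^2$ for large $|u|$. The discrete objectives are then bounded below and have bounded Hessians, as assumed in [4].
2. The theorem includes $\psi=0$. By Lemma 2.1, any sequence of sweep orders fixed in advance then converges to the saddle only from a proper subspace. The open set is created by the adaptive choice of the first axis.
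3. The direction of negative curvature lies in $X_1$. It is represented on every mesh but the coarsest, and its curvature does not weaken under refinement.

In practice the starting point is computed from the coarser levels. We finally show that this need not help.

**Corollary 4.6.** *Let $\psi$ be convex and assume the conditions of Theorem 4.5(3), with $\beta$ decreased if necessary. For every $\bar u$ in a nonempty open subset of $X_1$, independent of $r$, the following procedure applied to $u\mapsto\mathcal E(u+\bar u)$ converges to the saddle $-\bar u$ from every starting point. Minimize on $X_0$, perform any positive finite number of complete RMTR V-cycles on each of the levels $1,\dots,r-1$, and then iterate on level $r$, always transferring the iterate by linear interpolation.*

*Proof.* Take $\bar u\in\mathcal T\cap X_1$ small, with $|\zeta|<1/8$, and use $u+\bar u$ as the variable. On $\bar u+X_0$ the energy is strongly convex, so its minimizer does not depend on the starting point. At the reference coarse correction of $\bar u$, its gradient along $X_0$ is at most $K(\beta+K_\psi w)w$. The minimizer therefore lies within a distance of the same order from that point.

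By Lemma 4.4, the level-0 minimization and the first cycle on level 1 thus approximate the reference sequence $C,S_1,C,S_1$, started at $\bar u$, to any prescribed relative accuracy. Apply items 2 and 3 of Lemma 4.1 twice. They show that $\zeta$ changes by $O(\varepsilon)$ and that the cycle ends in $\mathcal U$. Conditions 1–3 are checked for this cycle as in Theorem 4.5.

All later stages form periods, because moving from level $i$ to level $i+1$ produces the passage $S_2,\dots,S_i,S_{i+1},S_i,\dots,S_2$. The proof of Theorem 4.5 applies to each of them. □

## 5. Comments and perspectives

We have shown that the first-order convergence theorem for RMTR cannot be strengthened to second-order convergence from almost every starting point, even for a scalar semilinear problem in one dimension. A run that converges to the saddle shows the usual signs of success. Its steps are accepted, every curvature it examines is positive, and its linear rate does not deteriorate with the mesh.

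The examples rely on widely separated coefficients and on weak negative curvature, and they do not indicate how frequent the phenomenon is. For orders (a)–(c), we have not proved that the recursion test holds with a fixed $\kappa_{\rm g}$ on arbitrarily fine meshes. When the test fails, the implementation in [4] uses truncated conjugate gradients, which may detect the negative curvature. Corollary 4.6 uses linear interpolation and complete cycles, whereas [4] uses cubic interpolation and gradient tolerances. It remains open whether these variants admit a similar example on every mesh, and whether one exists with a constant diffusion coefficient.
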